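# Where the curse of dimensionality begins in linear approximation of perceptrons: arbitrary input distributions, ramp units, and sigmoids with subexponential weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask at what accuracy an input distribution can force every linear approximation of perceptrons with $d$ inputs to have dimension exponential in $d$. For every distribution with finite second moments, we show that ramp perceptrons whose affine part has $L_2$-norm at most one can be approximated within $\varepsilon$ by a single space of dimension $\exp(d^{1/2+o(1)}\varepsilon^{-2/3}\log(2/\varepsilon))$. For monotone Lipschitz sigmoids whose affine part has standard deviation at most $R$, $1\le R\le e^d$, dimension $\exp(d^{1/2+o(1)}(\varepsilon^{-2}+\sqrt{\log R})\log(2/\varepsilon))$ suffices. Hence, in the worst case over distributions, exponential growth begins at accuracy $d^{-3/4+o(1)}$ for ramp units. It begins at $d^{-1/4+o(1)}$ for sigmoids such as the logistic one, provided that $d\le R\le\exp(d^{1-\beta})$ for a fixed $\beta>0$. The Gaussian distribution attains both exponents. The main tool is an anti-concentration theorem for inner products of independent random vectors whose covariances resist conditioning.

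**Keywords**

linear and nonlinear approximation, Kolmogorov width, curse of dimensionality, perceptron networks, arbitrary input distribution, anti-concentration

## 1 Introduction

Since Barron's work [4], the advantage of neural networks over linear methods has been expressed by two estimates. Networks with $m$ units approximate the convex hull of their units within $O(m^{-1/2})$, while linear spaces may need a dimension exponential in the number $d$ of inputs.

Kůrková and Sanguineti [13] showed that the second estimate holds already for single perceptrons under the uniform distribution on the cube. They also pointed out its weakness: the bound is exponential only for accuracies of order $1/d$. Siegel and Xu [19] later found the order of the widths on a ball of fixed dimension, and Wu and Long [20] studied their dependence on $d$ on the sphere. These results concern particular distributions. They leave open whether a less regular distribution can produce the curse of dimensionality at a much coarser accuracy, perhaps a fixed one.

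We know of two published approaches that apply to all distributions. Haussler's packing theorem [12] gives dimension $(C/\varepsilon)^{Cd}$ for half-spaces, which is always exponential. Polynomial approximation of the activation function [11, 18] needs a degree proportional to the size of the weights. In our normalization it is subexponential only for $R$ below $\sqrt d$ in the sigmoidal case, and only for $\varepsilon$ above $d^{-1/2}$ for the ramp.

In this paper we find the exact exponents of the critical accuracy. Let $n(\varepsilon)$ be the least dimension that guarantees error $\varepsilon$. For every distribution with finite second moments and every $\eta>0$, we prove

$$\log n(\varepsilon)\le C_\eta\, d^{1/2+\eta}\,\varepsilon^{-2/3}\log(2/\varepsilon)$$

for ramp perceptrons with normalized affine part. We also prove

$$\log n(\varepsilon)\le C_\eta\, d^{1/2+\eta}\big(\varepsilon^{-2}+\sqrt{\log R}\big)\log(2/\varepsilon)$$

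for monotone Lipschitz sigmoids whose affine part has standard deviation at most $R$, $1\le R\le e^d$. So no distribution produces the curse at an accuracy $d^{-a}$ with $a<3/4$ for the ramp. None produces it with $a<1/4$ for sigmoids when $R\le\exp(d^{1-\beta})$. Neither exponent can be increased. The second bound also covers all Heaviside perceptrons under every density on the cube bounded by $\exp(d^{1-\beta})$. It does not cover unrestricted weights and unrestricted distributions at the same time.

The proof rests on a dichotomy for the inner product of an input and an independent weight vector. Either conditioning on an event that is not too rare changes a covariance matrix, which lets us rescale the problem, or the inner product is as well spread as a Gaussian variable. Reweighting at a cost $\exp(\tilde O(\sqrt d))$ appears in the work of Lovett [16], of Barak, Kothari and Steurer [3], and of Alman, Patel and Servedio [1]. Anti-concentration of inner products was proved by Chakrabarti and Regev [6] and by Rao and Yehudayoff [17] for large subsets of Gaussian space and of the Boolean cube. Our distributions may have only $\exp(o(d))$ atoms. We treat them by a central limit theorem with fewer summands than dimensions. It uses Eldan's stochastic localization [8], which Eldan, Mikulincer and Zhai [9] applied to limit theorems in a different way.

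Section 2 fixes notation. Section 3 proves the anti-concentration theorem, and Section 4 partitions an arbitrary product distribution so that the theorem applies. Section 5 derives the estimates for perceptrons, and Section 6 discusses their limits.

## 2 Preliminaries

### 2.1 Kolmogorov width and perceptrons

The letters $C,c$ denote positive absolute constants, and $C_\eta,c_\eta$ depend only on $\eta$. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product.

Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moments. For $G\subset L_2(\mu)$, the *Kolmogorov $n$-width* and its inverse are

$$d_n(G)=\inf_{\dim X\le n}\ \sup_{g\in G}\operatorname{dist}(g,X),\qquad n(\varepsilon,G)=\min\{n\ge1;\ d_n(G)\le\varepsilon\}.$$

The unit ball in *$G$-variation* is the closed convex balanced hull of $G$. It has the same widths as $G$. If the elements of $G$ have norm at most one, networks with $m$ units from $G$ approximate this ball within $m^{-1/2}$ (see [4, 13]).

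Let $\vartheta$ be the indicator of $[0,\infty)$ and $\kappa(t)=t\vartheta(t)$ the *ramp*. A *sigmoid* will be a nondecreasing 1-Lipschitz function with limits $0$ and $1$. Other Lipschitz constants are absorbed in the weights. We consider the set $H_d$ of all functions $\vartheta(v\cdot x+b)$, and the sets

$$P_d(\kappa)=\{\kappa(v\cdot x+b);\ \|v\cdot x+b\|_{L_2(\mu)}\le1\},$$

$$P_d(\sigma,R)=\{\sigma(v\cdot x+b);\ \operatorname{Var}_\mu(v\cdot x)\le R^2,\ b\in\mathbb R\}.$$

The following standard argument lets us treat the weights as random.

**Proposition 2.1** *Let $G$ be a finite subset of a finite-dimensional Hilbert space. Suppose that for every probability distribution on $G$ there is a subspace $X$ of dimension at most $N$ with $\mathbb E\operatorname{dist}(g,X)^2\le\varepsilon^2$. Then $d_{2N}(G)\le\sqrt2\,\varepsilon$.*

**Proof.** By the minimax theorem there is an operator $0\preceq T\preceq I$ with $\operatorname{tr}T\le N$ and $\langle(I-T)g,g\rangle\le\varepsilon^2$ for all $g\in G$. Its spectral projection $P$ for $[1/2,1]$ has rank at most $2N$, and $I-P\preceq2(I-T)$. ∎

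### 2.2 Covariance and entropy

For positive semidefinite matrices define

$$F(S,T)=\max_{U\text{ orthogonal}}\langle US^{1/2},T^{1/2}\rangle=\inf_{L\text{ invertible}}\tfrac12\big(\operatorname{tr}LSL^\top+\operatorname{tr}L^{-\top}TL^{-1}\big).\tag{2.1}$$

For the equality see [5]. The second formula shows that $F$ is concave and monotone in $S$.

**Proposition 2.2** *Let $S,T,T'$ be positive semidefinite with traces at most one, let $F(S,T)\ge1-a$, and let $P$ be an orthogonal projection. Then*

*(i) $\big(\sqrt{\operatorname{tr}PSP}-\sqrt{\operatorname{tr}PTP}\big)^2\le2a$;*

*(ii) $\|(PSP)^{1/2}-(PTP)^{1/2}\|^2\le4a$;*

*(iii) if also $F(T',T)\ge1-a$, then $F(S,T')\ge1-4a$.*

**Proof.** For the optimal $U$ we have $\|US^{1/2}P-T^{1/2}P\|^2\le2a$, which gives (i). Part (ii) then follows from the Araki–Yamagami inequality $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|\le\sqrt2\|A-B\|$ [2]. In (iii) we may assume $a\le1$. The optimal $U,U'$ satisfy $\|US^{1/2}+U'T'^{1/2}\|\ge2-2a$. Squaring gives $2+2F(S,T')\ge4(1-a)^2$. ∎

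We write $\mathrm{KL}(\pi,\nu)$ for relative entropy. We use its chain rule and the inequality

$$\mathbb E_\pi f\le\mathrm{KL}(\pi,\nu)+\log\mathbb E_\nu e^f.\tag{2.2}$$

## 3 Inner products of steady random vectors

### 3.1 Steadiness

Let $\nu$ be a probability measure with finite support $A$, and let $\xi$ map $A$ into the unit ball of $\mathbb R^d$. Let $\Sigma$ be positive semidefinite with trace at most one and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We call $\xi$ *$(K,\delta)$-steady about $\Sigma$* if

$$F(\operatorname{Cov}(\xi\mid E),\Sigma)\ge1-\delta\qquad\text{whenever }\nu(E)\ge e^{-K}.$$

In Sections 3.1 and 3.2 we assume that $\xi$ has this property.

**Lemma 3.1** *Every probability measure $\pi$ on $A$ satisfies $F(\operatorname{Cov}_\pi\xi,\Sigma)\ge1-a(\pi)$, where $a(\pi)=\delta+(\mathrm{KL}(\pi,\nu)+1)/K$.*

**Proof.** Let $f=d\pi/d\nu$. Then $\pi$ is the mixture of the measures $\nu(\cdot\mid f>y)$, $y>0$, with weights $\nu(f>y)\,dy$. Let $E$ be the largest of the sets $\{f>y\}$ that have measure less than $e^{-K}$. These sets have total weight at most $\pi(E)$. Applying (2.2) to $K1_E$ gives $\pi(E)\le(\mathrm{KL}(\pi,\nu)+1)/K$. The covariance of a mixture dominates the mixture of the covariances, so the claim follows from concavity and monotonicity of $F$. ∎

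### 3.2 A central limit theorem with few summands

Let $P$ project onto the first $m$ eigenvectors of $\Sigma$, and identify its range with $\mathbb R^m$. Put $\zeta=P\xi$ and $H=(P\Sigma P)^{1/2}$, so that $\|H\|\le1$.

The next lemma extracts one copy of $\zeta$ from a Gaussian vector and leaves an independent Gaussian vector. Its second estimate is what allows the operation to be repeated.

**Lemma 3.2** *Let $\pi$ be a probability measure on $A$, let $v\ge1$, and put $\Delta=a(\pi)+m/(vK)+1/v$. There is a coupling of $x\sim\pi$ with standard Gaussian vectors $G,G'$ in $\mathbb R^m$ such that $G'$ is independent of $x$ and*

$$\mathcal E=\sqrt{v+1}\,HG-\sqrt v\,HG'-(\zeta(x)-\mathbb E_\pi\zeta)$$

*satisfies $\mathbb E|\mathcal E|^2\le C\Delta$ and $\mathbb E\big|\mathbb E[\mathcal E\mid G]\big|^2\le C\Delta/v$.*

**Proof.** Put $t=1/v$ and let $W$ be a Brownian motion independent of $x$. Observe

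$$dY_s=L_s\zeta(x)\,ds+dW_s,\qquad L_s=(\Gamma_s+(\Delta/m)I)^{-1/2},\qquad0\le s\le t.$$

Here $\bar\zeta_s$ and $\Gamma_s$ are the mean and covariance of $\zeta$ under the conditional law $\pi_s$ of $x$ given the observations $\mathcal F_s$. To construct this system, solve the filtering equations

$$d\pi_s(y)=\pi_s(y)\,L_s(\zeta(y)-\bar\zeta_s)\cdot dB_s,\qquad dB_s=dY_s-L_s\bar\zeta_s\,ds,\qquad\pi_0=\pi.$$

Their coefficients are smooth on a finite-dimensional simplex. By standard filtering theory [15], the solution is the conditional law, $B$ is an $\mathcal F_s$-Brownian motion, and $d\bar\zeta_s=\Gamma_sL_s\,dB_s$.

Itô's formula gives

$$\mathbb E\,\mathrm{KL}(\pi_s,\nu)=\mathrm{KL}(\pi,\nu)+\tfrac12\int_0^s\mathbb E\operatorname{tr}(L_u\Gamma_uL_u)\,du\le\mathrm{KL}(\pi,\nu)+m/v.$$

By Lemma 3.1 and Proposition 2.2 (ii), $\mathbb E\|\Gamma_s^{1/2}-H\|^2\le4\Delta$. Both $L_s^{-1}$ and $\Gamma_sL_s$ are within $\sqrt\Delta$ of $\Gamma_s^{1/2}$, and $L_s\Gamma_s^{1/2}$ is a contraction. So $J_s=HL_s-I=(H-L_s^{-1})L_s$ satisfies

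$$\mathbb E\|J_s\Gamma_s^{1/2}\|^2\le10\Delta,\qquad\mathbb E\|\Gamma_sL_s-H\|^2\le10\Delta.\tag{3.1}$$

Set $G=B_t/\sqrt t$ and $G'=W_t/\sqrt t$. Since $B_t-W_t=\int_0^tL_s(\zeta(x)-\bar\zeta_s)\,ds$,

$$\mathcal E=(\sqrt{v+1}-\sqrt v)HG+\frac1t\int_0^tJ_s(\zeta(x)-\bar\zeta_s)\,ds-\frac1t\int_0^t(\bar\zeta_s-\bar\zeta_0)\,ds.$$

We have $\Gamma_sL_s^2\Gamma_s\preceq\Gamma_s$ and $\operatorname{tr}\Gamma_s\le1$. Hence the three terms have second moments at most $t$, $10\Delta$ and $t$. This proves the first estimate.

Conditioning the second integrand on $\mathcal F_t$ gives $J_s(\bar\zeta_t-\bar\zeta_s)$. Since $\mathbb E[\Gamma_u\mid\mathcal F_s]\preceq\Gamma_s$ for $u\ge s$, its second moment is at most $t\,\mathbb E\|J_s\Gamma_s^{1/2}\|^2\le10\Delta t$. By (3.1), the third integrand differs from $HB_s$ by a vector with second moment at most $10\Delta t$. Finally,

$$\mathbb E\Big[\frac1t\int_0^tB_s\,ds\,\Big|\,G\Big]=\frac{G}{2\sqrt v},\qquad\Big|\sqrt{v+1}-\sqrt v-\frac1{2\sqrt v}\Big|\le v^{-3/2}.$$

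Together these prove the second estimate. ∎

**Proposition 3.3** *Let $k\ge2$ and let $(x_1,\dots,x_k)$ have a law $\Pi$ with $\mathrm{KL}(\Pi,\nu^k)\le\Lambda$. Let $\pi_j$ be the law of $x_j$ given $x_1,\dots,x_{j-1}$, and put*

$$S=\frac1{\sqrt k}\sum_{j=1}^k(-1)^j\big(\xi(x_j)-\mathbb E_{\pi_j}\xi\big),\qquad a=\delta+\frac1K+\frac1k+\frac{\Lambda+m}{kK}.$$

*Then $\mathbb E|S-PS|^2\le2\sum_{i>m}\lambda_i+4a$. Moreover, the tuple can be coupled with a standard Gaussian vector $G$ so that $\mathbb E|PS-HG|^2\le Ca\log^2k$.*

**Proof.** By the chain rule, $\sum_j\mathbb E\,a(\pi_j)\le ka$. The summands of $S$ are orthogonal, so the first claim follows from Lemma 3.1 and Proposition 2.2 (i).

Start with a standard Gaussian vector $G_0$. At step $j$, take the coupling of Lemma 3.2 for $\pi_j$, the map $(-1)^j\xi$ and $v_j=k+1-j$. Using fresh randomness, draw $(x_j,G_j)$ from the conditional law of $(x,G')$ given $G=G_{j-1}$. By induction, $(x_1,\dots,x_j)$ has the required law, and $G_j$ is a standard Gaussian vector independent of it. The errors telescope:

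$$\sum_j\mathcal E_j=\sqrt{k+1}\,HG_0-HG_k-\sqrt k\,PS.$$

Let $\Delta_j$ be the expectation of the parameter $\Delta$ at step $j$. Then $\sum_j\Delta_j\le Cka\log k$. Split $\mathcal E_j$ into its conditional mean given all earlier variables and a martingale difference. The sum of the martingale differences has second moment at most $C\sum_j\Delta_j$. The sum of the conditional means has second moment at most

$$C\Big(\sum_j\sqrt{\Delta_j/v_j}\Big)^2\le C\log k\sum_j\Delta_j.$$

Divide by $k$ and take $G=G_0$. ∎

### 3.3 Anti-concentration

**Theorem 3.4** *For each $\eta\in(0,1]$ there is $c_\eta\in(0,1/8]$ such that the following holds with $\delta=c_\eta d^{-\eta}$. Let $x,w$ be independent and finitely supported, and let $\xi(x)$, $\omega(w)$ both be $(K,\delta)$-steady about the same matrix $\Sigma$. Let $Z=M_1(x)+M_2(w)+\xi(x)\cdot\omega(w)$, where $M_1,M_2$ are arbitrary real functions. Then*

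$$|\mathbb E\,e^{isZ}|\le\exp(-\delta s^2/d)\qquad\text{for }1\le s\le\delta K.$$

**Proof.** *Step 1: choice of a scale.* We have $1/2\le\operatorname{tr}\Sigma\le1$. Put $\theta=\eta/4$, let $r$ maximize $i^{1+\theta}\lambda_i$, and set $\tau=r\lambda_r\le1$. Summing the inequalities $\lambda_i\le\lambda_r(r/i)^{1+\theta}$ gives

$$\tau\ge\theta d^{-\theta}/4,\qquad\sum_{i>m}\lambda_i\le\tau(r/m)^\theta/\theta.$$

So we can fix $m$ with $r\le m\le\min(d,C_\eta r)$ and $\sum_{i>m}\lambda_i\le\tau/2000$. By decreasing $c_\eta$ we can make $\delta/\tau^4$ as small as we wish.

The unit ball of $\mathbb R^r$ is covered by at most $(6/\sqrt\tau)^r$ balls of radius $\sqrt\tau/2$. The first $r$ eigencoordinates of $\xi$ lie in one of them with probability at least $(\sqrt\tau/6)^r$. By Proposition 2.2 (i), this event has $F\le1-\tau/8<1-\delta$. Steadiness therefore forces

$$K\le r\log(6/\sqrt\tau)\le2r/\tau.\tag{3.2}$$

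In particular $s\le r/\tau$, so there is an even $k$ with $8r/\tau\le\alpha\le10r/\tau$, where $\alpha=sk$. It satisfies

$$4/\delta\le k\le10d/\tau,\qquad kK\ge r/\delta.\tag{3.3}$$

*Step 2: passing to sums.* Apply Hölder's inequality with exponent $k$ in each of the two variables, as in Vinogradov's treatment of bilinear sums. For independent copies $x_j,w_j$ this gives

$$|\mathbb E\,e^{isZ}|^{k^2}\le\mathbb E\,e^{i\alpha u\cdot u'},\qquad u=\frac1{\sqrt k}\sum_{j=1}^k(-1)^j\xi(x_j),\quad u'=\frac1{\sqrt k}\sum_{j=1}^k(-1)^j\omega(w_j).\tag{3.4}$$

The functions $M_1,M_2$ cancel because $\sum_j(-1)^j=0$.

*Step 3: the sums are close to translates of Gaussian vectors.* Let $\nu$ be the law of $x$, and put $\Lambda=c_1\tau^2r$ for a small absolute constant $c_1\le1/2$. Let $\mathcal Z$ be the set of vectors $k^{-1/2}\sum_j(-1)^j\mathbb E_{\pi_j}\xi$, where the $\pi_j$ are any probability measures with $\sum_j\mathrm{KL}(\pi_j,\nu)\le8\Lambda$. For a standard Gaussian vector $G$ in $\mathbb R^d$, (2.2) and Jensen's inequality give

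$$\mathbb E\sup_{z\in\mathcal Z}z\cdot G\le\inf_{t>0}\frac{8\Lambda+kt^2/2}{t\sqrt k}=4\sqrt\Lambda.$$

By Sudakov's inequality [14], $\mathcal Z$ has a $(\tau/1600)$-net $\mathcal N$ of size at most $\exp(C\Lambda/\tau^2)$. Choose $c_1$ so that this is at most $e^{r/8}$. By (3.2) and $K\ge1/\delta$, we have $\Lambda\ge c_1\tau^3/(2\delta)\ge4$.

Now let the tuple have any law $\Pi$ with $\mathrm{KL}(\Pi,\nu^k)\le\Lambda$, and apply Proposition 3.3. By (3.3), $a\le C_\eta\delta$, so $a\log^2k/\tau^2$ is as small as we wish when $c_\eta$ is small. Put $g=HG$ and $y=S-PS$. Apply Markov's inequality, with failure probability at most $1/8$ each time, to $\sum_j\mathrm{KL}(\pi_j,\nu)$, $|g|^2$, $|y|^2$ and $|PS-g|^2$. On a *good event* of probability at least $1/2$ we obtain

$$u=z+g+y+e,\qquad z\in\mathcal N,\quad|g|\le3,\quad|y|^2\le\tau/80,\quad|e|\le\tau/800.\tag{3.5}$$

The same construction applies to $u'$. We mark its objects by primes.

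*Step 4: cancellation on the good events.* Take the two couplings independent. Let $f,f'$ be complex vector-valued random variables on their respective probability spaces. Then

$$\big|\mathbb E\,(f\cdot f')\,e^{i\alpha g\cdot g'}\big|\le\exp(-r)\,\|f\|_{L_2}\|f'\|_{L_2}.\tag{3.6}$$

Indeed, after conditioning we may assume that $f,f'$ are functions of $g,g'$. By Plancherel's theorem, the kernel $e^{i\alpha tt'}$ has operator norm at most $\min(1,(\alpha\lambda)^{-1/2})$ on $L_2(N(0,\lambda))$. These norms multiply over the coordinates, and $\alpha\lambda_i\ge8$ for $i\le r$.

Fix the values of $z$ and $z'$. Up to terms that depend on one side only, $u\cdot u'$ equals $g\cdot g'+q\cdot q'$, where

$$q=\big(y,\ he,\ (g+y)/h\big),\qquad q'=\big(y',\ (g'+y'+e')/h,\ he'\big),\qquad h^2=4000/\tau.$$

Here we used $g\cdot y'=y\cdot g'=0$. By (3.5), $|q|^2$ and $|q'|^2$ are at most $\tau/40$, so $\alpha|q||q'|\le r/4$. Expand

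$$e^{i\alpha q\cdot q'}=\sum_{l\ge0}\frac{(i\alpha)^l}{l!}\,q^{\otimes l}\cdot q'^{\otimes l}$$

and apply (3.6) to each term, including the indicators and the one-sided phases in $f,f'$. Sum over $l$, $z$ and $z'$. The expectation of $e^{i\alpha u\cdot u'}$ over the product of the good events then has modulus at most $\exp(-r+r/4+r/4)=\exp(-r/2)$.

*Step 5: exhaustion.* Start with the measure $\nu^k$. As long as the remaining measure has mass at least $e^{-\Lambda}$, its normalization $\Pi$ satisfies $\mathrm{KL}(\Pi,\nu^k)\le\Lambda$. Apply Step 3 to $\Pi$ and subtract the part carried by the good event. The mass at least halves each time, so the masses used in these normalizations sum to at most $2$. Do the same on the other side. Step 4 gives

$$|\mathbb E\,e^{i\alpha u\cdot u'}|\le4e^{-r/2}+2e^{-\Lambda}\le e^{-\Lambda/2}.$$

Since $k\le10r/(\tau s)$, inequality (3.4) yields $|\mathbb E\,e^{isZ}|\le\exp(-c_1\tau^4s^2/(200r))$. This is at most $\exp(-\delta s^2/d)$. ∎

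From now on $\eta$ is fixed, $\delta$ is as in Theorem 3.4, and $D=d/\delta$.

**Corollary 3.5** *If $K=p/\delta$ with $p\ge1$ in Theorem 3.4, then*

*(i) $\sup_t\mathbb P(|Z-t|\le1/p)\le C\sqrt D/p$;*

*(ii) $\mathbb P\big(|Z|>(2D)^{-1/2}\big)\ge\min(p^2,D)/(8D)$.*

**Proof.** Esseen's inequality [10] bounds the left side of (i) by $(C/p)\int_{-p}^p|\mathbb E\,e^{isZ}|\,ds$, which gives (i). For (ii), take $s=\min(p,\sqrt D)$. Then

$$\frac{s^2}{2D}\le1-e^{-s^2/D}\le\mathbb E(1-\cos sZ)\le\frac{s^2}{4D}+2\,\mathbb P\big(|Z|>(2D)^{-1/2}\big).\qquad∎$$

## 4 Partitions of product distributions

### 4.1 Frames

Let $x,w$ be independent and finitely supported, and let $M(x,w)$ be a real function. A *rectangle* is a product $A\times B$ of subsets of the two supports, with its conditional distribution. A *frame of size $\gamma>0$* on a rectangle is a representation

$$M(x,w)=M_1(x)+M_2(w)+\gamma\,\xi(x)\cdot\omega(w),$$

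where $\xi,\omega$ take values in the unit ball of $\mathbb R^d$ and each of $M_1,M_2$ has oscillation at most $\gamma$. Thus $M$ has oscillation at most $4\gamma$. The frame is *$K$-steady* if $\xi$ and $\omega$ are $(K,\delta)$-steady about a common matrix.

**Lemma 4.1** *Let $p$ be a positive integer. On a rectangle with a $(p/\delta)$-steady frame of size $\gamma$, there are polynomials $q_0,q_1$ of degree at most $2p$ with*

$$\mathbb E\big(\vartheta(M)-q_0(M)\big)^2\le C\sqrt D/p,\qquad\mathbb E\big(\kappa(M)-q_1(M)\big)^2\le C\gamma^2\sqrt D/p^3.$$

**Proof.** The variable $Z=M/\gamma$ lies in an interval of length $4$. Parametrize it by $t=t_0+2\cos\phi$, and convolve $\vartheta(t)$ in $\phi$ with the normalized Jackson kernel proportional to $(\sin(p\phi/2)/\sin(\phi/2))^4$. This kernel has mass at most $C(1+ph)^{-3}$ outside $[-h,h]$ (see [7]). We obtain a polynomial $q$ of degree at most $2p-2$ such that, on the interval,

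$$|\vartheta(t)-q(t)|\le C(1+p|t|)^{-3},\qquad|\kappa(t)-tq(t)|\le Cp^{-1}(1+p|t|)^{-2}.$$

Summing Corollary 3.5 (i) over intervals of length $1/p$ gives $\mathbb E(1+p|Z|)^{-4}\le C\sqrt D/p$. ∎

### 4.2 Splitting a rectangle

**Lemma 4.2** *Let $K\ge1/\delta$. A rectangle with a frame of size $\gamma$ can be partitioned into at most $e^{CK}$ framed rectangles, at most one of which is marked, with the following properties.*

*(i) A marked piece has probability at least $1/4$, and its frame is $K$-steady and of size $\gamma$.*

*(ii) If $\gamma'$ is the size of the frame of the piece containing $(x,w)$, then $\mathbb E\gamma'^2\le\gamma^2$ and $\mathbb E[\gamma'^2\,1_{\mathrm{unmarked}}]\le(1-\delta/32)\gamma^2$.*

**Proof.** Let the rectangle be $A\times B$. Call $A'\times B'$ *reducible* if

$$F(\operatorname{Cov}(\xi\mid A'),\operatorname{Cov}(\omega\mid B'))\le1-\delta/4.$$

As long as possible, remove from $A$ disjoint sets $A'$ of probability at least $e^{-K}/2$ for which $A'\times B$ is reducible. Call the remainder $A_0$. If $\mathbb P(A_0)<1/2$, stop. Otherwise remove sets $B'$ from $B$ in the same way, requiring $A_0\times B'$ to be reducible, and call the remainder $B_0$. If also $\mathbb P(B_0)\ge1/2$, mark $A_0\times B_0$. The leftover rectangle keeps its frame in all cases.

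To check (i), put $\Sigma=\operatorname{Cov}(\omega\mid B)$ and $\Sigma'=\operatorname{Cov}(\xi\mid A_0)$. By construction, $\xi$ is $(K,\delta/4)$-steady about $\Sigma$ on $A_0$, and $\omega$ is $(K,\delta/4)$-steady about $\Sigma'$ on $B_0$. In particular $F(\Sigma',\Sigma)\ge1-\delta/4$. By Proposition 2.2 (iii), $\omega$ is $(K,\delta)$-steady about $\Sigma$.

There are at most $4e^K$ reducible rectangles. Consider one, and put $h=\delta/64$. By (2.1) there is an invertible $L$ such that

$$\xi'=L(\xi-\mathbb E\xi),\qquad\omega'=L^{-\top}(\omega-\mathbb E\omega)$$

both have mean square at most $1-8h$. Here $L$ is multiplied by a scalar to balance the two terms. Round $|\xi'|^2$ and $|\omega'|^2$ up to positive multiples $a(x)$ and $b(w)$ of $h$. Split each side according to these values, placing all values above $1/h$ in one class.

Where $a>1/h$ or $b>1/h$, keep the old frame. This happens with probability at most $2h$. Elsewhere use the vectors $\xi'/\sqrt a$, $\omega'/\sqrt b$ and the size $\gamma'=\gamma\sqrt{ab}\ge h\gamma$. The new one-sided terms have oscillation at most $4\gamma+2\gamma'$. Splitting each side into at most $4/h+3$ further parts reduces it to $\gamma'$.

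On a reducible rectangle we thus have

$$\mathbb E\gamma'^2/\gamma^2\le(1-7h)^2+2h\le1-5h.$$

If a piece is marked, the reducible rectangles cover its complement. If not, they have total probability at least $1/2$. Both cases give (ii). The number of pieces is at most $Ce^K\delta^{-6}\le e^{CK}$. ∎

### 4.3 Passing through many scales

Large weights require many applications of Lemma 4.2. The next proposition chooses $K$ adaptively. A large value is used only when a correspondingly large fraction of the pairs is about to be settled.

**Proposition 4.3** *Let $M=v\cdot x+b$, where $w=(v,b)$ and $|x|,|v|\le1$. Let $\ell\ge1$, $0<\varepsilon<1$, and let $p$ be a power of two. Call a rectangle finished if it has a $(p/\delta)$-steady frame, or $\vartheta(M)$ is constant on it, or $|M|\le e^{-\ell}$ on it. There is a partition into $N$ rectangles, with*

$$\log N\le C\delta^{-3}\log(2D)\,\big(p+\sqrt{d\ell}+\ell\big)\log(2/\varepsilon),$$

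*in which the unfinished rectangles have total probability at most $\varepsilon^2$.*

**Proof.** The rectangles $\{b>1\}$ and $\{b<-1\}$ are finished. Every rectangle inside $\{|b|\le1\}$ has the frame $M=b+2(x/2)\cdot v$ of size $2$. Starting from such a rectangle, run the following process.

In each unfinished rectangle choose the least $p'\in\{1,2,4,\dots,p\}$ for which Lemma 4.2 with $K=p'/\delta$ marks no piece. If there is no such value, choose $p'=p$. Split the rectangle with this $K$. A piece marked in this split is finished.

For a random pair, let $p_j$ and $\gamma_j$ be the chosen value and the frame size at step $j$. Set both to zero once its rectangle is finished. Conditionally on the rectangle at step $j$,

$$\mathbb E\gamma_{j+t}^2\le e^{-\delta t/32}\gamma_j^2.\tag{4.1}$$

On an unfinished rectangle $\vartheta(M)$ takes both values, so

$$e^{-\ell}<\max|M|\le4\gamma_j.\tag{4.2}$$

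By Markov's inequality, a pair is therefore finished within $J=\lceil C\ell/\delta\rceil$ steps with probability at least $3/4$.

Suppose that $p_j\ge2$, and condition on the current rectangle. The split with $K=p_j/(2\delta)$ would have marked a piece. By Lemma 4.2 (i) and Corollary 3.5 (ii),

$$\mathbb P\big(|M|>\gamma_j/\sqrt{2D}\big)\ge\frac{\min(p_j^2,D)}{128D}.$$

By (4.1) and (4.2), the pairs in this event that remain unfinished for $T$ more steps have probability at most $32De^{-\delta T/32}$. This is at most $1/(256D)$ for $T=\lceil C\delta^{-1}\log(2D)\rceil$. So the pair is finished during the next $T$ steps with conditional probability at least $\min(p_j^2,D)/(256D)$.

For each pair this can happen for at most $T$ values of $j$. Hence

$$\mathbb E\sum_{j:\,p_j\ge2}\min(p_j^2,D)\le256DT.$$

Treat separately the steps with $p_j\le1$, with $2\le p_j\le\sqrt D$, and with $p_j>\sqrt D$. Using the Cauchy–Schwarz inequality for the second group, we get

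$$\mathbb E\sum_{j<J}p_j\le J+16\sqrt{DTJ}+256Tp=:Y.$$

Stop a branch when its next step would make $\sum_jp_j$ exceed $4Y$. With probability at least $1/2$, a pair is finished before that. A step creates at most $\exp(Cp_j/\delta)$ pieces, so the stopped process has at most $\exp(4CY/\delta)$ leaves.

Restart the process in each unfinished leaf with the frame of size $2$. After $C\log(2/\varepsilon)$ repetitions the unfinished probability is at most $\varepsilon^2$. Substituting the values of $J$ and $T$ gives the bound on $N$. ∎

## 5 Kolmogorov width of perceptrons under arbitrary distributions

Suppose that $M(x,w)$ is affine in $x$, and that the product of the supports is partitioned into $N$ rectangles $A\times B$. Let $X$ be spanned by the functions $1_A(x)q(x)$, where $q$ is a polynomial of degree at most $2p$. Then

$$\dim X\le N(d+1)^{2p}.\tag{5.1}$$

If a function is a polynomial in $M$ of degree at most $2p$ on each rectangle, then for every fixed $w$ it belongs to $X$.

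### 5.1 Upper bounds for ramp perceptrons

**Theorem 5.1** *For every $\eta>0$, every probability measure $\mu$ on $\mathbb R^d$ with finite second moments and every $\varepsilon\in(0,1)$,*

$$\log n(\varepsilon,P_d(\kappa))\le C_\eta\,d^{1/2+\eta}\,\varepsilon^{-2/3}\log(2/\varepsilon).$$

**Proof.** First let $M=w\cdot x$, where $x,w$ are independent and finitely supported in the unit ball of $\mathbb R^d$. This is a frame of size $1$. For $0<\varepsilon'<1$ put $p=\lceil(\sqrt D/\varepsilon'^2)^{1/3}\rceil$. Apply Lemma 4.2 with $K=p/\delta$ for $\lceil C\delta^{-1}\log(2/\varepsilon')\rceil$ rounds, each time splitting only the unmarked pieces.

At the end, $\mathbb E\gamma^2\le1$ and $\mathbb E[\gamma^21_{\mathrm{unmarked}}]\le\varepsilon'^2$. Approximate $\kappa(M)$ by Lemma 4.1 on the marked pieces. On the others use a constant, with error at most $4\gamma$. The mean square error is at most $C\varepsilon'^2$. By (5.1), the resulting space satisfies

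$$\log\dim X\le C\delta^{-2}\,D^{1/6}\,\varepsilon'^{-2/3}\log(2d/\varepsilon').\tag{5.2}$$

Now use Proposition 2.1, and round $x$ and $w$ to finite $\varepsilon'$-nets. It follows that, under every distribution on the unit ball, a space satisfying (5.2) approximates all functions $\kappa(w\cdot x)$, $|w|\le1$, within $C\varepsilon'$.

For general $\mu$, let $\phi(x)\in\mathbb R^{d'}$, $d'\le d+1$, list an orthonormal basis of the affine functions in $L_2(\mu)$. The elements of $P_d(\kappa)$ are the functions $\kappa(w\cdot\phi)$ with $|w|\le1$. Let $\tilde\mu$ be the law of $\phi/|\phi|$ under the probability measure $|\phi|^2\mu/d'$. The linear map $f\mapsto|\phi|\,f(\phi/|\phi|)$ from $L_2(\tilde\mu)$ to $L_2(\mu)$ multiplies norms by $\sqrt{d'}$. It sends $u\mapsto\kappa(w\cdot u)$ to $\kappa(w\cdot\phi)$.

Apply (5.2) in dimension $d'$ with $\varepsilon'=c\varepsilon/\sqrt{d'}$. This gives the claim with $3\eta$ in place of $\eta$, and $\eta$ is arbitrary. ∎

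### 5.2 Upper bounds for sigmoidal perceptrons

**Theorem 5.2** *For every $\eta>0$, every probability measure $\mu$ on $\mathbb R^d$ with finite second moments, every nondecreasing 1-Lipschitz sigmoid $\sigma$, every $R\ge1$ and every $\varepsilon\in(0,1)$,*

$$\log n(\varepsilon,P_d(\sigma,R))\le C_\eta\,d^{\eta}\Big(\frac{\sqrt d}{\varepsilon^2}+\sqrt{d\log R}+\log R\Big)\log(2/\varepsilon).$$

*For $R\le e^d$ the term $\log R$ can be omitted.*

**Proof.** After an affine change of variables we may assume that $\mathbb E|x|^2\le d$ and that the weight vectors satisfy $|v|\le R$. Discard the event $|x|>\sqrt d/\varepsilon$, and round $x$ to a finite $(\varepsilon/R)$-net of the remaining ball. Each operation costs at most $\varepsilon$ in $L_2$. The space $L_2(\mu)$ is now finite-dimensional, so the class has a finite $\varepsilon$-net. By Proposition 2.1, it suffices to bound the mean square error for finitely supported $(v,b)$ independent of $x$.

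Put $q=\lceil\varepsilon^{-2}\rceil$ and choose $t_1,\dots,t_q$ with $\sigma(t_i)=(i-1/2)/q$. These points are $1/q$-separated, and

$$\Big|\sigma(t)-\frac1q\sum_{i=1}^q\vartheta(t-t_i)\Big|\le\frac1q.\tag{5.3}$$

Include an independent uniform index $i$ in the parameter $w$, and set

$$M=(v\cdot x+b-t_i)/\gamma_0,\qquad\gamma_0=R\sqrt d/\varepsilon,\qquad\ell=\log(3q\gamma_0).$$

By separation, $\mathbb P(|M|\le e^{-\ell})\le1/q\le\varepsilon^2$.

Apply Proposition 4.3 with the least power of two $p\ge\sqrt D/\varepsilon^2$. Approximate $\vartheta(M)$ by Lemma 4.1 on the rectangles with a steady frame, exactly where it is constant, and by zero elsewhere. The mean square error is at most $C\varepsilon^2$. By (5.3) and Jensen's inequality, the space (5.1) also approximates $\sigma(v\cdot x+b)$ with mean square error $C\varepsilon^2$.

Since $\ell\le\log R+C\log(2d/\varepsilon)$, its dimension obeys the stated bound with $4\eta$ in place of $\eta$. Rescale $\eta$ and $\varepsilon$. ∎

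A weak regularity condition on the distribution removes the restriction on the weights.

**Corollary 5.3** *Let $0\le L\le d$. Suppose that $\mu$ has a density bounded by $e^L$ on $[0,1]^d$, or that $\mu$ is the convolution of an arbitrary distribution on $[0,1]^d$ with $N(0,e^{-2L}I)$. Then for every $\eta>0$ and $\varepsilon\in(0,1)$,*

$$\log n(\varepsilon,H_d)\le C_\eta\,d^{1/2+\eta}\big(\varepsilon^{-2}+\sqrt L\big)\log(2/\varepsilon).$$

**Proof.** For a unit vector $v$, the variable $v\cdot x$ has variance at most $d+1$ and density at most $\sqrt d\,e^L$. Let $\sigma=\min(\kappa,1)$ and $t=\sqrt d\,e^L/\varepsilon^2$. Then $\sigma(t(v\cdot x+b))$ is within $\varepsilon$ of $\vartheta(v\cdot x+b)$. Apply Theorem 5.2 with $R=t\sqrt{d+1}$, and add the constant functions to the space. ∎

### 5.3 Lower bounds and the critical accuracy

The matching lower bounds follow from a standard modification of the method of orthogonal sets [4, 13]; compare [20]. We include the argument for completeness.

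**Proposition 5.4** *Let $\mu$ be the standard Gaussian measure. For all sufficiently large $d$ and all $n\le e^{cd}$,*

$$d_n(H_d)\ge c\,d^{-1/4},\qquad d_n(P_d(\kappa))\ge c\,d^{-3/4}.$$

*If $\sigma-\vartheta\in L_2(\mathbb R)$, $R\ge d$ and $d\ge d_0(\sigma)$, then also $d_n(P_d(\sigma,R))\ge c\,d^{-1/4}$.*

**Proof.** Choose unit vectors $v_1,\dots,v_N$ with $|v_i\cdot v_j|\le1/4$ for $i\ne j$ and $4e^{cd}\le N\le2^d$. Let $\hat\psi_l$ be the coefficients of $\psi\in\{\vartheta,\kappa\}$ in the orthonormal Hermite basis, and put $t=\sum_{l\ge d}\hat\psi_l^2$. Let $f_i$ be the projection of $\psi(v_i\cdot x)$ onto Hermite degrees at least $d$. Then

$$\langle f_i,f_j\rangle=\sum_{l\ge d}\hat\psi_l^2(v_i\cdot v_j)^l.$$

So the Gram matrix has trace $Nt$ and operator norm at most $(1+N4^{-d})t\le2t$. Every space of dimension at most $N/4$ therefore has squared distance at least $t/2$ from some $f_i$. Orthogonal projection does not increase widths.

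The identity $\sum_l\hat\vartheta_l^2\rho^l=1/4+(\arcsin\rho)/(2\pi)$ shows that $\hat\vartheta_l^2\ge cl^{-3/2}$ for odd $l$. Also $\hat\kappa_l^2=\hat\vartheta_{l-1}^2/l$. Thus $t\ge cd^{-1/2}$ for $\vartheta$ and $t\ge cd^{-3/2}$ for $\kappa$. Finally, $\sigma(R\,v_i\cdot x)$ is within $R^{-1/2}\|\sigma-\vartheta\|_{L_2(\mathbb R)}$ of $\vartheta(v_i\cdot x)$. ∎

**Corollary 5.5** *Fix $a>0$ and $\beta\in(0,1)$, and let $N_d=\sup_\mu n(d^{-a},G)$, where $\mu$ ranges over all distributions with finite second moments. Consider either*

*(i) $G=P_d(\kappa)$ and $a^*=3/4$; or*

*(ii) $G=P_d(\sigma,R_d)$ and $a^*=1/4$, where $\sigma$ is a fixed sigmoid with $\sigma-\vartheta\in L_2(\mathbb R)$ and $d\le R_d\le\exp(d^{1-\beta})$.*

*If $a<a^*$, then $\log N_d=O(d^{b})$ for some $b<1$. If $a>a^*$, then $\log N_d\ge cd$ for all large $d$.*

**Proof.** Theorems 5.1 and 5.2 bound $\log N_d$ by $d^{1/2+2a/3+o(1)}$ and by $d^{\max(1/2+2a,\,1-\beta/2)+o(1)}$, respectively. The second claim follows from Proposition 5.4. ∎

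## 6 Discussion

The exponential lower bound in [13] applies only at an accuracy that tends to zero with $d$. For ramp units, and for sigmoids with $R\le\exp(d^{1-\beta})$, we have shown that no change of the input distribution can remove this feature. We have also determined the power of $d$ at which exponential growth starts.

The same estimates hold for the unit balls in variation. On the sigmoidal ball with weights polynomial in $d$, networks with $m$ units guarantee the error $m^{-1/2}$. Under every distribution with finite second moments, a linear space of dimension $\exp(d^{1/2+o(1)}m\log(2m))$ matches this guarantee. In the worst case, matching it requires exponential dimension once $m$ exceeds a constant multiple of $\sqrt d$, and does not require it for $m\le d^{1/2-\eta}$.

Three questions are not answered here. First, Theorem 5.2 gives no subexponential bound for weights of size $e^d$, so it does not treat all half-spaces under all singular distributions. Second, our estimates are shown to be sharp only in the exponent of the critical accuracy. At a fixed accuracy we do not know whether $\exp(d^{1/2+o(1)})$ can be reduced. Third, the approximating space depends on the distribution, and the proof gives no efficient way to compute it.
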